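# Polynomial Mixing of Artificial Centering Hit-and-Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hit-and-run samples from a convex body by moving along random chords, and its mixing time can grow quadratically with the aspect ratio $\Lambda$ of the body. Artificial centering hit-and-run (ACHR), proposed by Kaufman and Smith in 1998, aims to remove this dependence by taking each direction to be a random past iterate minus the running mean. The method is widely used, but its iterates are not a Markov chain, and whether it mixes in polynomial time has remained open. We prove that it does on every convex body in $\mathbb R^d$. With a warm-up of polynomial length, the iterates are within $\varepsilon$ of uniform in total variation after $\mathrm{poly}(d,\log\Lambda,1/\varepsilon)$ steps. The algorithm is unmodified: there is no rounding stage, no regularization, and adaptation never stops. We also bound the error of ergodic averages and show that the sample covariance of the iterates rounds the body. The exponents in our bounds are large and have not been optimized.

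## 1 Introduction

Given a convex body $K\subset\mathbb R^d$ and an interior point $x_1$, we wish to draw a point whose law is close to
$$
\pi(A)=\frac{\mathrm{vol}(A\cap K)}{\mathrm{vol}(K)}. \tag{1}
$$
This task arises in volume computation (Dyer et al., 1991), in active learning with version spaces (Gilad-Bachrach et al., 2005), and in the analysis of metabolic networks (Thiele et al., 2005). Its difficulty depends on the dimension $d$ and on the aspect ratio $\Lambda=\mathrm{diam}(K)/\mathrm{dist}(x_1,\partial K)$. For a polytope, $\Lambda$ can be exponential in the input size, so an efficient method should take time polynomial in $\log\Lambda$.

A standard method for (1) is hit-and-run (Smith, 1984), which draws a direction $v_n$ and sets
$$
x_{n+1}\sim\mathrm{Unif}\big(K\cap(x_n+\mathbb Rv_n)\big). \tag{2}
$$
For directions uniform on the sphere, Lovász (1999) and Lovász and Vempala (2006) proved mixing times polynomial in $d$ and $\Lambda$. Narayanan et al. (2023) obtained such bounds from cold starts for coordinate directions. Zhang (2026) and Kook and Vempala (2026) have recently sharpened this theory. On a long cylinder, however, the quadratic dependence on $\Lambda$ is unavoidable (Lovász, 1999). Provably efficient samplers therefore first compute an affine map that rounds the body (Kannan et al., 1997; Jia et al., 2021).

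Kaufman and Smith (1998) proposed to let the walk learn the shape of the body as it runs. After a warm-up, their method uses in (2) the direction
$$
v_n=x_{a_n}-\bar x_n,\qquad a_n\sim\mathrm{Unif}\{1,\dots,n\},\qquad \bar x_n=\frac1n\sum_{i=1}^nx_i. \tag{3}
$$
This rule is affine equivariant and requires no matrix computation. ACHR and its variants became standard tools for sampling flux polytopes (Thiele et al., 2005; Megchelenbrink et al., 2014). Its lack of guarantees has been given as a reason to return to explicit rounding (De Martino et al., 2015; Haraldsdóttir et al., 2017). To our knowledge, no polynomial bound on its mixing time was known, even allowing polynomial dependence on $\Lambda$.

We show that ACHR mixes in $\mathrm{poly}(d,\log\Lambda,1/\varepsilon)$ steps on every convex body, provided the warm-up has polynomial length (Corollary 4.6). The proof addresses three obstacles.

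**(a)** Adaptive directions need not preserve $\pi$, so the walk might approach the boundary exponentially fast and stay there. We show that it returns to the interior within $O(\sqrt n)$ steps with constant probability, however close to the boundary it is. If the walk stalls, its recent iterates supply inward directions. If it slides along the boundary, the motion of $\bar x_n$ tilts tangent directions inward.

**(b)** Each step is supported on finitely many lines, and these lines move with $\bar x_n$. Consecutive kernels are typically mutually singular, which rules out the usual diminishing adaptation argument. We use instead that, when the pool of past iterates is held fixed, the update of $(x_n,\sum_{i\le n}x_i)$ preserves Lebesgue measure.

**(c)** The initial directions may have an exponentially small spectral gap. We show that the walk keeps leaving the ellipsoid of a trimmed sample covariance until that ellipsoid rounds $K$. A determinant bound limits how long this can last.

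Table 1 places the result among existing guarantees.

| Method | Directions | Separate rounding stage | Dependence on $\Lambda$ |
|---|---|---|---|
| Hit-and-run (Lovász and Vempala, 2006) | Uniform on the sphere | No | $\Lambda^2$, up to logarithms |
| Coordinate hit-and-run (Narayanan et al., 2023) | Coordinate axes | No | $\Lambda^2$, up to logarithms |
| Rounding, then sampling (Kannan et al., 1997; Jia et al., 2021) | Fixed law in each stage | Yes | $\mathrm{polylog}\,\Lambda$ |
| **ACHR (this paper)** | Rule (3) | No | $\mathrm{polylog}\,\Lambda$ |

*Table 1: Guarantees for uniform sampling. All four are polynomial in $d$.*

**Structure of the paper.** Section 2 describes the algorithm. Section 3 states the assumptions and the one mixing result that we import. Section 4 contains the main results, and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, and intervals of times contain integers only. The Euclidean and operator norms are denoted by $\|\cdot\|$, and $|z|_A=(z^TA^{-1}z)^{1/2}$ for $A\succ0$. The covariance of $\pi$ is $\Sigma_\pi$. For a set $I$ of indices, $\mu_I$ and $\Sigma_I$ are the mean and covariance of the uniform law on $(x_a)_{a\in I}$, and $\hat\Sigma_n=\Sigma_{[n]}$. Let $\mathcal H$ be the set of affine functions with unit gradient that are nonnegative on $K$. The *depth* of $x\in K$ is the concave function $\delta(x)=\mathrm{dist}(x,\partial K)=\min_{s\in\mathcal H}s(x)$. The operator $\Pi_v$ averages a function over the chords of $K$ parallel to $v$. It is an orthogonal projection in $L^2(\pi)$, and $\Pi_0$ is the identity.

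## 2 Artificial Centering Hit-and-Run

The method has one parameter, the warm-up length $M$.

**Algorithm 1** (Kaufman and Smith, 1998).

1. From an interior point $x_1$, generate $x_2,\dots,x_M$ by (2) with directions uniform on the sphere.
2. For $n=M,M+1,\dots$, draw $v_n$ by (3), draw $x_{n+1}$ by (2), and update the mean.

We write $x_{n+1}=x_n+t_nv_n$ for $n\ge M$, and let $\mathcal F_n$ be the history up to and including $x_n$. Given $\mathcal F_n$ and $a_n$, the coefficient $t_n$ is uniform on an interval containing $0$. The directions at consecutive times are related by
$$
x_a-\bar x_{n+1}=(x_a-\bar x_n)+\frac{\bar x_n-x_{n+1}}{n+1}. \tag{4}
$$
The last term points from the current iterate toward the mean. This is the tilt used in (a) above.

## 3 Assumptions and Preliminary Results

Throughout, $d\ge2$. We translate and scale so that $0\in K$ and $\mathrm{diam}(K)=1$, and let $r$ be the radius of a ball contained in $K$.

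### 3.1 Assumptions

The analysis of Step 2 conditions on the warm-up points. It requires only that they do not concentrate on a hyperplane.

**Assumption 3.1.** The points $x_1,\dots,x_M$ lie in the interior of $K$ and differ from $\bar x_M$. For some $\sigma\in(0,r/(16d)]$, every hyperplane is at distance at least $\sigma$ from at least $M/(3d)$ of them.

Each new iterate has no atoms given the past. Hence, almost surely, all iterates are interior and $x_a\ne\bar x_n$ for all $n\ge M$ and $a\le n$. Our bounds depend on $\sigma$ only through
$$
L_n=d\log(n/\sigma),
$$
so the warm-up points may occupy an exponentially small part of $K$.

**Assumption 3.2.** We have $M\ge L_M^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

This gives $L_n/d\ge\log M\ge C_0$ for all $n\ge M$. It also gives $n\ge L_n^{C_0}$ for all $n\ge M$, because $n/L_n^{C_0}$ is then nondecreasing. We will therefore use without comment that $L_n/d$ exceeds any given absolute constant, and that any fixed power of $L_n$ is smaller than any fixed positive power of $n$.

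Step 1 of Algorithm 1 supplies the required points.

**Proposition 3.3.** Let $r=\delta(x_1)$ and $M\ge d^2$. With probability at least $1-1/M$, the warm-up of Algorithm 1 satisfies Assumption 3.1 with $\sigma=(r/M^4)^{d+5}$.

### 3.2 Spectral gap of coordinate hit-and-run

We use the following result as a black box.

**Theorem 3.4** (Narayanan et al., 2023). Suppose a convex body contains an axis-parallel cube and is contained in the concentric cube that is $R$ times larger. Start coordinate hit-and-run from a law whose density with respect to the uniform law is at most $w$. It is within $\varepsilon$ of uniform in total variation after $O(d^9R^2\log(w/\varepsilon))$ steps.

The kernel $P$ of this walk is self-adjoint and positive semidefinite. If $f$ has mean zero and $|f|\le1$, applying the theorem to the density $1+f$ gives $\langle f,P^tf\rangle=O(e^{-t/T})$ with $T=O(d^9R^2)$. The spectral measure of $f$ is therefore supported in $[0,e^{-1/T}]$. Bounded functions are dense in $L^2$, so on such a body
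$$
\mathrm{Var}(f)\le Cd^9R^2\cdot\frac1d\sum_{i=1}^d\|f-\Pi_{e_i}f\|_{L^2}^2\qquad\text{for all }f\in L^2, \tag{5}
$$
where $C$ is an absolute constant. Whether the walk is lazy affects only $C$.

## 4 Polynomial Mixing

### 4.1 Self-rounding of the iterates

We analyze the walk in epochs. Fix $N\ge M$ and set
$$
L=L_N,\quad \eta=e^{-L},\quad k=\lceil L^3\rceil,\quad h=\lceil\sqrt N\rceil,\quad \gamma=L^{-22},\quad \delta_\star=\eta^{3k}.
$$
Note that $\eta=(\sigma/N)^d\le N^{-2}$. We call $N$ *spread* if every hyperplane is at distance at least $\sigma$ from at least $N/L$ of the points $x_1,\dots,x_N$. By Assumption 3.1, $M$ is spread. We call $x\in K$ *deep* if $\delta(x)\ge\delta_\star$. Assumptions 3.1 and 3.2 are in force in the next three lemmas.

**Lemma 4.1** (Return to the interior). Suppose $N$ is spread and $N\le n\le15N$. Given $\mathcal F_n$, with probability at least $1/25$ one of $x_n,\dots,x_{n+10h}$ is deep.

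No condition is placed on the depth of $x_n$. The time scale $h\approx\sqrt N$ matters, since it is also how long the walk runs before it draws one of its new iterates in (3).

To describe such a stretch, define for a center $c\in K$
$$
P_{n,c}=\frac1n\sum_{a\le n}\Pi_{x_a-c},\qquad \mathcal E_{n,c}(f)=\frac1{16N}\sum_{a\le n}\|f-\Pi_{x_a-c}f\|^2_{L^2(\pi)}.
$$
The form $\mathcal E_{n,c}$ increases with $n$. For $n\le16N$ it is at most the Dirichlet form of $P_{n,c}$. A function $V:K\to[-1,1]$, which may depend on $\mathcal F_n$, is *admissible at time $n$* if
$$
\int Vf^2\,d\pi\le\mathcal E_{n,c}(f)\qquad\text{for all }c\in K\text{ and }f\in L^2(\pi).
$$
It then remains admissible at later times.

**Lemma 4.2** (Occupation bound). Suppose $N$ is spread, $N\le n\le15N$, $x_n$ is deep, and $V$ is admissible at time $n$. For $m\le h$ and any interval $J\subset(n,n+m]$,
$$
\mathbb P\Big(\sum_{j\in J}V(x_j)>L^{10}\,\Big|\,\mathcal F_n\Big)\le\frac{m^2+2}{N}.
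$$

The proof uses the operator method for Markov chain Chernoff bounds (Gillman, 1998; Lezaud, 1998), applied jointly to the iterate and the running sum.

A few outlying iterates can dominate $\hat\Sigma_n$ while rarely being drawn in (3), so we measure progress after trimming. A *core* is a set $I\subset[2N]$ with $|I|\ge N/2$, $\Sigma_I\succ0$, and $|x_a-\mu_I|_{\Sigma_I}\le L^2/2$ for all $a\in I$. The core *rounds* $K$ if $|x-\mu_I|_{\Sigma_I}\le L^3$ for all $x\in K$.

**Lemma 4.3** (Self-rounding). Suppose $N$ is spread. Given $\mathcal F_N$, with probability at least $1-\exp(-N^{2/5})$, some core rounds $K$ and $4N$ is spread.

### 4.2 Convergence rates

Iterating Lemma 4.3 gives a guarantee for the whole cloud of iterates.

**Theorem 4.4** (Ergodic averages). Under Assumptions 3.1 and 3.2, there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\exp(-M^{1/3})$ on which $\hat\Sigma_n\succeq L_n^{-7}\Sigma_\pi$ for all $n\ge2M$. Moreover, for every measurable $f:K\to[0,1]$ and every $n\ge M$,
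$$
\mathbb E\bigg[\Big|\frac1n\sum_{j=1}^nf(x_j)-\pi(f)\Big|\,\mathbf 1_{\mathcal G}\bigg]\le\frac{2M}n+\frac{L_n^{24}}{n^{1/5}}. \tag{6}
$$

The next theorem concerns a single iterate at a deterministic time.

**Theorem 4.5** (Last iterate). Under Assumptions 3.1 and 3.2, for all $n\ge M^2$,
$$
\|\mathrm{Law}(x_n)-\pi\|_{TV}\le n^{-c_1}+\exp(-M^{1/3}),
$$
where $c_1>0$ is an absolute constant.

Combining this with Proposition 3.3 gives the main result.

**Corollary 4.6.** There is an absolute constant $C$ such that the following holds for every convex body $K\subset\mathbb R^d$, every interior starting point, and every $\varepsilon\in(0,1)$. If Algorithm 1 is run with $M\ge(d\log(2\Lambda)/\varepsilon)^C$, then
$$
\|\mathrm{Law}(x_n)-\pi\|_{TV}\le\varepsilon\qquad\text{for all }n\ge M^2.
$$

### 4.3 Comparison with existing studies

**Fixed direction laws.** On a long cylinder, ordinary hit-and-run needs $\Omega(\Lambda^2)$ steps. The warm-up in Corollary 4.6 is then far too short to mix, and the exponential improvement in $\Lambda$ comes from the adaptive rule (3).

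**Explicit rounding.** The algorithms of Kannan et al. (1997) and Jia et al. (2021) have much smaller exponents, and we do not improve the best known complexity of sampling. Those algorithms hold the geometry fixed within each stage and update it from samples of known distributions. ACHR updates at every step, using iterates that may be far from stationary.

**Adaptive MCMC.** General theory assumes diminishing adaptation and containment (Roberts and Rosenthal, 2007). The adaptive Metropolis algorithm adds a multiple of the identity to the sample covariance (Haario et al., 2001), and Vihola (2011) studied its removal. Hird et al. (2026) give finite-time bounds for schemes that learn a preconditioner and then freeze it. Adaptive direction sampling (Gilks et al., 1994) uses a population of fixed size, which forms a Markov chain. None of these analyses covers a growing pool with singular kernels.

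## 5 Conclusion and Future Work

We have shown that ACHR rounds and samples every convex body in time polynomial in the dimension and the logarithm of the aspect ratio. The result has three limitations. The warm-up must have polynomial length, and we do not know whether $M=d+1$ suffices for a polynomial bound. The failure term $\exp(-M^{1/3})$ is fixed by the warm-up and does not decay with $n$. Finally, the exponents are too large to guide practice. The spectral gap bounds of Kook and Vempala (2026) are a natural starting point for reducing them.

## Appendix A. Preparation Lemmas

We use the notation of Section 4.1, and put $V_E=\frac\gamma4(\mathbf 1_E-\mathbf 1_{K\setminus E})$ for $E\subset K$.

**Lemma A.1.** In (a) and (b), suppose $N$ is spread and $N\le n\le16N$.

(a) We have $\delta(\bar x_n)\ge\kappa:=\sigma/(16L)\ge64N\eta$.

(b) For $u,c\in\mathbb R^d$, a uniform index $a\in[n]$ satisfies $|u^T(x_a-c)|\ge\sigma\|u\|$ with probability at least $1/(16L)$. Among $\lfloor k/2\rfloor$ trials with conditional success probability at least $1/(16L)$, at least $2d$ succeed, except with probability $\eta$.

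(c) Let $z$ be uniform on a chord of $K$ containing $y$, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, we have $z\in\epsilon y+(1-\epsilon)K$. In that case $s(z)\ge\epsilon s(y)$ for all $s\in\mathcal H$.

(d) If $K$ contains a ball of radius $\rho$, then the set $\{\delta<\epsilon\}$ and every slab of half-width $\epsilon$ each have $\pi$-measure at most $d\epsilon/\rho$.

**Lemma A.2.** Suppose each of $t_0,\dots,t_{k-1}$ is, given its predecessors, uniform on a nondegenerate interval containing $0$. If the real polynomial $g$ has degree at most $2d$ in each variable, then
$$
\mathbb P\big(|g(t)|<\eta^{2dk}|g(0)|\big)\le8dk\eta.
$$

**Lemma A.3.** Let $K'\subset K$ have positive measure, and let $f_{K'}$ be the mean of $f$ on $K'$. Suppose $\gamma\int_{K'}(f-f_{K'})^2d\pi\le\mathcal E_{n,c}(f)$.

(a) If $E\subset K'$ and $\pi(E)\le\pi(K')/4$, then $\int V_Ef^2d\pi\le\mathcal E_{n,c}(f)$.

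(b) If $K'=K$, $|g|\le1$, $\pi(g)=0$ and $\theta\in\mathbb R$, then $\int(\theta g-\theta^2/\gamma)f^2d\pi\le\mathcal E_{n,c}(f)$.

The next lemma is a monotone form of the outlier removal of Dunagan and Vempala (2004). Write $\tilde x=(x,1)\in\mathbb R^{d+1}$ and $G_I=\sum_{a\in I}\tilde x_a\tilde x_a^T$. When $G_I\succ0$,
$$
\tilde x^TG_I^{-1}\tilde x=\frac{1+|x-\mu_I|^2_{\Sigma_I}}{|I|}. \tag{A.1}
$$
Call $I$ *regular* if $G_I\succ0$ and $\tilde x_a^TG_I^{-1}\tilde x_a\le L^3/N$ for all $a\in I$.

**Lemma A.4.** Suppose $N$ is spread. For each $n\in[N,2N]$ there is a largest regular subset $I_n\subset[n]$. It is a core, it increases with $n$, and $|[n]\setminus I_n|\le3N/L^2$. The numbers $\log\det G_{I_n}$ all lie in one interval of length $3L$.

**Lemma A.5.** Let $I$ be a core.

(a) If $I$ rounds $K$, then $\gamma\,\mathrm{Var}_\pi(f)\le\mathcal E_{n,c}(f)$ and $\hat\Sigma_n\succeq L^{-7}\Sigma_\pi$ for all $n\in[2N,16N]$, $c\in K$ and $f\in L^2(\pi)$.

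(b) Otherwise, let $E=\{x\in K:|x-\mu_I|_{\Sigma_I}\le L^2\}$. Then $V_E$ is admissible at every time $n$ with $I\subset[n]$.

## Appendix B. Proofs of Preparation Lemmas

### B.1 Proof of Lemma A.1

(a) Each $s\in\mathcal H$ is nonnegative at every iterate and is at least $\sigma$ at $N/L$ of them. Hence $s(\bar x_n)\ge\sigma/(16L)$. The second inequality follows from $\eta\le(\sigma/N)^2$.

(b) Apply the definition of spread to the hyperplane $u^T(x-c)=0$. The number of successes dominates a binomial variable of mean at least $L^2/33\ge4d$. By Chernoff's bound, it is below half this mean with probability at most $e^{-L^2/264}\le\eta$.

(c) The image of the chord under the homothety with center $y$ and ratio $1-\epsilon$ has probability $1-\epsilon$.

(d) For $\epsilon<\rho$, the homothety with ratio $1-\epsilon/\rho$ about the center of the ball maps $K$ into $\{\delta\ge\epsilon\}$. This gives the first bound. Any hyperplane section of $K$ is the base of two cones in $K$ whose heights sum to at least $2\rho$. Its area is therefore at most $d\,\mathrm{vol}(K)/(2\rho)$, which gives the second bound. ∎

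### B.2 Proof of Lemma A.2

Assume $g(0)\ne0$, and reveal the variables in order. Suppose $q(t)=g(t_0,\dots,t_{j-1},t,0,\dots,0)$ has $q(0)\ne0$. Then $q(t)/q(0)=\prod_z(1-t/z)$, a product over at most $2d$ complex roots.

The real $t$ with $|t-z|<\eta|z|$ form a set of length at most $2\eta|z|$. An interval that contains $0$ and meets this set has length at least $|z|/2$. Thus $|q(t_j)|\ge\eta^{2d}|q(0)|$ except with probability $8d\eta$. A union bound over $j$ proves the lemma. ∎

### B.3 Proof of Lemma A.3

(a) We have
$$
\int_Ef^2d\pi\le2\int_{K'}(f-f_{K'})^2d\pi+2\pi(E)f_{K'}^2\le\frac2\gamma\mathcal E_{n,c}(f)+\frac12\int_Kf^2d\pi,
$$
which rearranges to the claim.

(b) Since $\pi(g)=0$, the Cauchy–Schwarz inequality gives
$$
\theta\int gf^2d\pi=\theta\int g\,(f^2-\pi(f)^2)\,d\pi\le2|\theta|\sqrt{\mathrm{Var}_\pi(f)\,\pi(f^2)}\le\gamma\,\mathrm{Var}_\pi(f)+\frac{\theta^2}\gamma\pi(f^2).\qquad∎
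$$

### B.4 Proof of Lemma A.4

Suppose $I\subset[n]$ omits fewer than $N/L$ indices, and let $(u,b)\in\mathbb R^{d+1}$ be a unit vector. If $\|u\|\ge1/2$, then some $a\in I$ has $|u^Tx_a+b|\ge\sigma/2$, because $N$ is spread. If $\|u\|<1/2$, every $a$ has $|u^Tx_a+b|\ge1/3$. The eigenvalues of $G_I$ thus lie in $[\sigma^2/9,4N]$. Hence $\log\det G_I$ lies in a fixed interval of length $(d+1)\log(36N/\sigma^2)\le3L$.

Starting from $[n]$, repeatedly remove an index that violates regularity. Each removal multiplies the determinant by $1-\tilde x_a^TG_I^{-1}\tilde x_a<e^{-L^3/N}$. Since $3N/L^2+1<N/L$, the procedure stops at a regular set after at most $3N/L^2$ removals.

A union of regular sets is regular, because enlarging $I$ decreases $G_I^{-1}$. So a largest regular subset exists and increases with $n$. By (A.1), its members satisfy $|x_a-\mu_{I_n}|^2_{\Sigma_{I_n}}\le2L^3\le L^4/4$, so it is a core. ∎

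### B.5 Proof of Lemma A.5

Let $I\subset[n]$ and fix $c\in K$. Put $w_a=x_a-c$ and
$$
\Gamma=\frac1{|I|}\sum_{a\in I}w_aw_a^T=\Sigma_I+(c-\mu_I)(c-\mu_I)^T,\qquad K'=\{x\in K:|x-\mu_I|_\Gamma\le L^3\}.
$$
We first show that
$$
\gamma\int_{K'}(f-f_{K'})^2d\pi\le\mathcal E_{n,c}(f). \tag{B.1}
$$

Choose coordinates in which $\Gamma$ is the identity. Then $\|c-\mu_I\|\le1$ and $\|w_a\|\le L^2$ for $a\in I$. Also, $K'$ contains $c$ and every $x_a$ with $a\in I$.

Let $I'\subset I$ omit at most $|I|/(2L^4)$ indices. For every unit vector $u$ we have $\sum_{a\in I'}(u^Tw_a)^2\ge|I|/2$, so some $a\in I'$ has $|u^Tw_a|\ge1/2$. Among $(w_a)_{a\in I'}$, choose a basis $b_1,\dots,b_d$ of maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2004): by Cramer's rule, each $w_a$ with $a\in I'$ has coefficients in $[-1,1]$. Hence $\sum_i|u^Tb_i|\ge1/2$ for all unit $u$, which means that $\sum_i[-b_i,b_i]$ contains the ball of radius $1/2$.

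In the coordinates of this basis, $K'$ has $\ell_\infty$-diameter at most $4L^3$. It also contains the simplex with vertices $c,c+b_1,\dots,c+b_d$, and hence a cube of side $1/d$. So (5) applies to $K'$ with $R=8dL^3\le L^4$, and gives
$$
\int_{K'}(f-f_{K'})^2d\pi\le\frac{L^{17}}d\sum_{i=1}^d\|f-\Pi_{b_i}f\|_{L^2(\pi)}^2.
$$
Here we replaced averages over chords of $K'$ by averages over chords of $K$. This only increases the right side, since the mean is the best constant approximation on each chord of $K'$.

Removing the basis and repeating yields at least $N/(4dL^4)$ disjoint bases. Summing over them bounds the left side by $64L^{21}\mathcal E_{n,c}(f)$, which proves (B.1).

(a) Since $\Gamma\succeq\Sigma_I$, we have $K'=K$, and (B.1) is the first claim. The second follows from $\Sigma_\pi\preceq L^6\Sigma_I$ and $\hat\Sigma_n\succeq(|I|/n)\Sigma_I\succeq\Sigma_I/32$.

(b) Now choose coordinates in which $\mu_I=0$ and $\Sigma_I$ is the identity. By convexity, $K$ contains a point $y$ with $\|y\|=L^3$. Some section of $E$ orthogonal to $y$ has area at least $\mathrm{vol}(E)/(2L^2)$. The cone over this section with apex $y$ lies in $K'$ and has volume at least
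$$
\frac{\mathrm{vol}(E)}{2L^2}\cdot\frac{L^3-L^2}d\ge4\,\mathrm{vol}(E).
$$
For each $c\in K$, apply (B.1) and Lemma A.3(a). ∎

## Appendix C. Proof of Proposition 3.3

Put $\xi=r/M^4$. Every chord through $x_1$ has length at least $2r$, so $\|x_2-x_1\|\ge\xi$ except with probability $M^{-4}$. On this event, polar coordinates bound the Lebesgue density of $x_2$ by $1/(|S^{d-1}|r\xi^{d-1})$. Its density with respect to $\pi$ is then at most $\xi^{-d}$. Later warm-up steps preserve this bound, because they leave $\pi$ invariant.

By Lemma A.1(d), each warm-up point therefore has depth at least $\xi^{d+2}$, except with a further probability $d\xi$. A step from such a point has length at least $\xi^{d+3}$, except with probability $\xi$.

Form $\lfloor M/(d+1)\rfloor\ge M/(3d)$ disjoint groups of $d+1$ consecutive points. In a group, each of the $d$ unit directions is at distance at least $\xi$ from the span of the others, except with total probability $d^{3/2}\xi$. The dual basis vectors then have norm at most $1/\xi$. So for every unit $u$, one of the directions $v$ has $|u^Tv|\ge\xi/d$. Two points of the group thus differ by at least $\xi^{d+4}/d\ge2\sigma$ along $u$. One of them is at distance at least $\sigma$ from any given hyperplane normal to $u$.

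The total failure probability is at most $M^{-4}+M(d+1+d^{3/2})\xi\le1/M$. We have $\sigma\le r/(16d)$, and the remaining conditions hold almost surely. ∎

## Appendix D. Proofs of Section 4.1

### D.1 Proof of Lemma 4.1

Call the initial time $n_0$ and condition on $\mathcal F_{n_0}$. Let $\tau$ be the first time $n\ge n_0$ at which $x_n$ is deep. Set
$$
T=n_0+9h,\qquad\beta=\mathbb P(\tau\le T+2),\qquad\lambda=\eta^{k+1}.
$$
Call $a\in[n]$ *inward at time $n$* if the line $x_n+\mathbb R(x_a-\bar x_n)$ contains a point of $K$ of depth at least $2\delta_\star$. Let $q_n$ be the fraction of inward indices. By Lemma A.1(c), $x_{n+1}$ is deep with conditional probability at least $q_n/2$. Therefore
$$
\mathbb E\sum_{n=n_0}^Tq_n\mathbf 1_{\{\tau>n\}}\le2\beta. \tag{D.1}
$$
The line contains $\bar x_n+(x_n-x_a)$, so Lemma A.1(a) gives
$$
\|x_a-x_n\|\le\kappa/2\quad\Longrightarrow\quad a\text{ is inward at time }n. \tag{D.2}
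$$
In particular $q_n\ge1/n$. We now bound three events outside which the walk must stall.

**Part 1: Forward moves.** Let $A_1$ be the event that $t_n\ge\lambda$ for some $n\in[n_0,T]$ with $n<\tau$. Let $g_n$ be the fraction of indices $a\in[n]$ with $x_n+\lambda(x_a-\bar x_n)\in K$. Then $\mathbb P(t_n\ge\lambda\mid\mathcal F_n)\le g_n$.

With conditional probability at least $1/2$, we have $x_{n+1}\in\frac12x_n+\frac12K$. In that case, for each index $a$ counted by $g_n$, the points
$$
x_{n+1}+\frac\lambda2(x_a-\bar x_n)\qquad\text{and}\qquad x_{n+1}+\frac\lambda2\cdot\frac{\bar x_n-x_{n+1}}{n+1}
$$
both lie in $K$. The second has depth at least $\lambda\kappa/(2(n+1))\ge2\lambda\eta$. By (4), their midpoint is $x_{n+1}+\frac\lambda4(x_a-\bar x_{n+1})$. Its depth is at least $\lambda\eta\ge2\delta_\star$, so $q_{n+1}\ge g_n/2$.

It follows that $\mathbb P(\tau\in\{n+1,n+2\}\mid\mathcal F_n)\ge g_n/8$ on $\{\tau>n\}$. Summing over $n$ gives $\mathbb P(A_1)\le16\beta$.

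**Part 2: Backward moves after much shorter moves.** Put $\lambda_n=\max(\lambda,|t_n|/\eta)$. Let $A_2$ be the event that $|t_n|\le\eta$ and $t_{n+1}\le-\lambda_n$ for some $n\in[n_0,T]$ with $n<\tau$.

Suppose $|t_n|\le\eta$, so that $\lambda_n\le1$. Let $a\le n$ satisfy $x_{n+1}-\lambda_n(x_a-\bar x_{n+1})\in K$. By (4), the midpoint of this point and $x_{n+1}+\lambda_n(\bar x_n-x_{n+1})/(n+1)$ is
$$
x_{n+1}-\frac{\lambda_n}2(x_a-\bar x_n),
$$
and its depth is at least $2\lambda_n\eta$. Replacing $x_{n+1}$ by $x_n$ moves this point by at most $|t_n|\le\lambda_n\eta$. Hence $a$ was inward at time $n$.

Allowing also for the index $n+1$, we obtain $\mathbb P(t_{n+1}\le-\lambda_n\mid\mathcal F_{n+1})\le q_n+1/n\le2q_n$ on $\{|t_n|\le\eta\}$. By (D.1), $\mathbb P(A_2)\le4\beta$.

**Part 3: Runs of long moves.** Let $A_3$ be the event that some $k$ consecutive steps with indices in $[n_0,T]$ all have $|t_j|\ge\lambda$ and end at a point that is not deep.

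Fix $k$ consecutive steps. Apply Lemma A.1(b) successively, with $u$ orthogonal to the directions selected so far. Except with probability $\eta$, this selects $d$ directions whose determinant is at least $\sigma^d$ in absolute value. They have norm at most $1$. By Laplace expansion and Hadamard's inequality, for every unit $u$ one of them satisfies $|u^Tv_j|\ge\sigma^d/d\ge\eta$.

If all $|t_j|\ge\lambda$, then every $s\in\mathcal H$ is at least $\lambda\eta$ at some point of the run. By Lemma A.1(c), except with probability $k\eta$, we have $s(x_{j+1})\ge\eta s(x_j)$ throughout the run for all $s\in\mathcal H$. The final point then has depth at least $\lambda\eta^{k+1}\ge\delta_\star$. Thus $\mathbb P(A_3)\le10h(k+1)\eta\le1/N$.

**Part 4: Stalling.** Suppose $\tau>T+2$ and none of $A_1,A_2,A_3$ occurs. Let $n\in(n_0,T]$ satisfy $|t_n|\ge\eta^j$ for some $1\le j\le k$. Since $A_1$ fails, $t_n\le-\eta^j$. Since $A_2$ fails, $|t_{n-1}|\ge\eta^{j+1}$.

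Consequently, a step with $|t_n|\ge\eta$ and $n\in[n_0+k,T]$ would end a run of $k$ steps with $|t_j|\ge\lambda$. This is excluded because $A_3$ fails and $x_{n+1}$ is not deep. So $x_{n_0+k},\dots,x_T$ are within $9h\eta\le\kappa/2$ of one another. By (D.2) and $k\le h$,
$$
\sum_{n=n_0}^Tq_n\ge\sum_{j=0}^{8h}\frac j{16N}\ge2.
$$
Now (D.1) gives $2\beta\ge2(1-21\beta-1/N)$, and hence $\beta\ge1/25$. ∎

### D.2 Proof of Lemma 4.2

Condition on $\mathcal F_n$. The *fixed-pool walk* draws its indices uniformly from $[n]$ but continues to update the mean. It can be coupled to agree with ACHR for $m$ steps, except with probability $\sum_{i<m}i/N\le m^2/N$. We work with this walk. With $y_j=\sum_{i\le j}x_i$, the pair $(x_j,y_j)$ is a time-inhomogeneous Markov chain.

**Part 1: A density bound.** We claim that, outside an event of probability $1/N$, the pair $(x_{n+k+1},y_{n+k+1})$ has Lebesgue density at most $\exp(L^9)$.

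Take one step, and for $0\le j<k$ put
$$
c_j=\frac{y_n+(j+1)x_{n+1}}{n+1+j}.
$$
This would be the mean at time $n+1+j$ if the walk stayed at $x_{n+1}$. Given $a_n$, it is uniform on a segment of length at least $\delta_\star/(8N)$. By a union bound and Lemma A.1(c), except with probability $2\eta$,
$$
\delta(x_{n+1})\ge\eta\delta_\star,\qquad\|x_a-c_j\|\ge\eta^3\delta_\star\quad\text{for all }a\le n,\ j<k. \tag{D.3}
$$

Condition on such an $x_{n+1}$, and label the next $k$ steps by $j=0,\dots,k-1$. Given their indices $a_j$, the recursion defines the directions $v_j(t)$ and the final pair $\Phi(t)\in\mathbb R^{2d}$ for every $t\in\mathbb R^k$. These maps are polynomial, and affine in each $t_j$ separately. At $t=0$,
$$
v_j(0)=x_{a_j}-c_j,\qquad\partial_j\Phi(0)=\big(v_j(0),\,(k-j)v_j(0)\big).
$$

We select columns of this derivative, treating the steps in pairs. Let $(u,u')$ be a unit vector orthogonal to the columns selected so far. For one of any two consecutive values of $j$, we have $\|u+(k-j)u'\|\ge1/(3k)$. Indeed, otherwise $\|u'\|<2/(3k)$ and $\|u\|<(2k+1)/(3k)$, which is impossible. By Lemma A.1(b), with probability at least $1/(16L)$ the corresponding column is at distance at least $\sigma/(3k)\ge\eta$ from the span of those selected. Except with probability $\eta$, we obtain a set $S$ of $2d$ steps with
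$$
|\det\partial_S\Phi(0)|\ge\eta^{2d}.
$$

Now condition on the indices. Apply Lemma A.2 to $\det\partial_S\Phi$ and to each $\|v_j\|^2$, and apply Lemma A.1(c) at each step. Together with (D.3), this shows that, except with probability $8dk(k+1)\eta+k\eta$,
$$
|\det\partial_S\Phi(t)|\ge\eta^{2d(k+1)},\qquad\|v_j(t)\|\ge\eta^{(d+4)k}\quad\text{for all }j,
$$
and all points visited have depth at least $\eta^{5k}$. On this event $|t_j|\le\eta^{-(d+4)k}$, and the joint density of $t$ is at most $\eta^{-5k^2}$.

Fix the coordinates of $t$ outside $S$. Each component of $\Phi$ has total degree at most $2d$ in the remaining ones. By Bézout's theorem, each value of $\Phi$ has at most $(2d)^{2d}$ nondegenerate preimages. Changing variables and integrating over the other coordinates bounds the density of $\Phi(t)$ on our event by
$$
\eta^{-5k^2}\,\big(2\eta^{-(d+4)k}\big)^k\,(2d)^{2d}\,\eta^{-2d(k+1)}\le\exp(L^9).
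$$
Averaging over $x_{n+1}$ and the indices preserves this bound. The discarded probabilities sum to less than $1/N$, which proves the claim.

**Part 2: An exponential moment.** Each $P=P_{n,c}$ is an average of orthogonal projections, so $0\preceq P\preceq I$. For $c\in K$, admissibility gives
$$
\|Pf\|_{L^2(\pi)}^2\le\langle f,Pf\rangle\le\int(1-V)f^2d\pi\le\int e^{-V}f^2d\pi.
$$
Thus $Pe^{V/2}$ is a contraction on $L^2(K)$, and so is its adjoint $e^{V/2}P$.

The lemma is trivial when $m\le k+1$, so assume $m>k+1$. For $j\ge n+k+1$, let $\phi_j$ be the density of $(x_j,y_j)$ on the event of Part 1, weighted by
$$
\exp\Big(\frac12\sum_{i\in J,\ n+k+1<i\le j}V(x_i)\Big).
$$
It is supported on $K\times jK$. Since $P_{n,c}$ is self-adjoint,
$$
\phi_{j+1}(x,y+x)=e^{V(x)\mathbf 1_{\{j+1\in J\}}/2}\,\big[P_{n,y/j}\,\phi_j(\cdot,y)\big](x).
$$
The shear $(x,y)\mapsto(x,y+x)$ preserves Lebesgue measure. Hence $\|\phi_j\|_{L^2(\mathbb R^{2d})}^2$ is nonincreasing in $j$, and by Part 1 it is at most $\exp(L^9)$.

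The support of $\phi_{n+m}$ has volume at most $(16N)^d\le e^L$. By Cauchy–Schwarz, $\int\phi_{n+m}\le\exp((L^9+L)/2)$. The first $k+1$ terms contribute at most $k+1$ to $\sum_JV(x_j)$. By Markov's inequality, on the event of Part 1 this sum exceeds $L^{10}$ with probability at most
$$
\exp\big((L^9+L+k+1-L^{10})/2\big)\le1/N.
$$
Adding the three failure probabilities proves the lemma. ∎

### D.3 Proof of Lemma 4.3

**Part 1: Escape in one block.** Suppose $N\le n\le3N$ and $V_E$ is admissible at time $n$. We claim that
$$
\mathbb P\big(\text{at least }h/5\text{ of }x_{n+1},\dots,x_{n+11h}\text{ lie outside }E\ \big|\ \mathcal F_n\big)\ge\frac1{50}. \tag{D.4}
$$
By Lemma 4.1, a deep iterate appears by time $n+10h$ with probability at least $1/25$. From the first such time, apply Lemma 4.2 with $m=\lfloor h/2\rfloor$. With probability at least $1/2$, at least $(m-4L^{10}/\gamma)/2\ge h/5$ of the next $m$ iterates lie outside $E$. This proves (D.4).

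Let $b=\lfloor N/(11h)\rfloor$. Consider $b$ consecutive blocks, each succeeding with conditional probability at least $1/50$. By Chernoff's bound, at least $b/100$ succeed, except with probability $e^{-b/400}$. Note that $(b/100)(h/5)\ge N/6000$.

**Part 2: Some core rounds $K$.** For $1\le i\le b$, let $n_i=N+11h(i-1)$, and let block $i$ be $(n_i,n_i+11h]$. Put $G_i=G_{I_{n_i}}$, and let $E_i$ be the set in Lemma A.5(b) for the core $I_{n_i}$. An iterate in block $i$ is *outlying* if it lies outside $E_i$.

Declare block $i$ a success if $I_{n_i}$ rounds $K$ or the block has at least $h/5$ outlying iterates. By Lemma A.5(b) and Part 1, except with probability $e^{-b/400}$, either one of these cores rounds $K$ or there are at least $N/6000$ outlying iterates.

We exclude the second alternative deterministically. Group the blocks by the value of $\lfloor\log_2\det G_i\rfloor$. By Lemma A.4, there are at most $5L$ groups. Let $j$ be the last block of a group, and let $i<j$ be in the same group. Then $G_i\preceq G_j$ and $\det G_j<2\det G_i$, so $G_j\preceq2G_i$. By (A.1), an outlying iterate $x_a$ in block $i$ satisfies
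$$
\tilde x_a^TG_j^{-1}\tilde x_a\ge\frac{L^4}{4N}>\frac{L^3}N.
$$
Thus $a\in[n_j]\setminus I_{n_j}$. Counting the last block of each group separately, the number of outlying iterates is at most
$$
5L\Big(\frac{3N}{L^2}+11h\Big)<\frac N{6000}.
$$

**Part 3: The time $4N$ is spread.** Suppose some core rounds $K$. By Lemma A.1(d), a slab $E$ of half-width $3\sigma$ has $\pi(E)\le3/16$. By Lemmas A.5(a) and A.3(a), $V_E$ is admissible at time $2N$. By Part 1, at least $N/6000$ iterates with times in $(2N,3N]$ lie outside $E$, except with probability $e^{-b/400}$.

Take a union bound over the slabs $\{|u^Tx-z|\le3\sigma\}$, with $u$ in a $\sigma$-net of the unit sphere and $z$ in a $\sigma$-net of $[-2,2]$. The nets can be chosen to give at most $e^{2L}$ slabs. Within $K$, every slab of half-width $\sigma$ is contained in one of them. Since $N/6000\ge4N/L_{4N}$, the time $4N$ is spread.

The total failure probability is at most $(1+e^{2L})e^{-b/400}\le\exp(-N^{2/5})$. ∎

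## Appendix E. Proofs of Section 4.2

Both theorems use the following lemma. Put $m'=\lceil L^{33}\rceil$.

**Lemma E.1.** Condition on $\mathcal F_{2N}$, and suppose that $N$ is spread and some core rounds $K$.

(a) For $2N+N^{3/5}\le j\le12N$, one of $x_j,\dots,x_{j+m'}$ is deep, except with probability $N^{-1/3}$.

(b) Suppose $2N\le n\le13N$, $x_n$ is deep, and $L^{50}\le m\le h$. For measurable $f:K\to[0,1]$ and any interval $J\subset(n,n+m]$,
$$
\mathbb E\bigg[\Big|\sum_{j\in J}\big(f(x_j)-\pi(f)\big)\Big|\ \bigg|\ \mathcal F_n\bigg]\le L^{23}\sqrt m+\frac{3m^3}N.
$$

*Proof.* (a) Applying Lemma 4.1 repeatedly, there is a deep time in $[j-N^{3/5},j]$, except with probability $1/N$. The set $E=\{\delta<\delta_\star\}$ has $\pi(E)\le1/4$, so $V_E$ is admissible by Lemmas A.5(a) and A.3(a).

Since $m'\gamma/4>L^{10}$, Lemma 4.2 shows that a deep iterate is followed by $m'$ iterates in $E$ with probability at most $(m'^2+2)/N$. Take a union bound over the times in $[j-N^{3/5},j]$. The total failure probability is at most $N^{-1/3}$. Outside these events, the last deep time up to $j$ is followed by another within $m'$ steps.

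(b) By Lemmas A.5(a) and A.3(b), both functions
$$
\pm\frac{f-\pi(f)}{\sqrt m}-\frac1{\gamma m}
$$
are admissible. By Lemma 4.2, the absolute value of the sum is at most $\sqrt m(L^{10}+L^{22})$, except with probability $3m^2/N$. It is always at most $m$. ∎

### E.1 Proof of Theorem 4.4

Let $\mathcal G$ be the event that, for every $N=4^iM$ with $i\ge0$, the time $N$ is spread and some core of that epoch rounds $K$. By Lemma 4.3,
$$
\mathbb P(\mathcal G^c)\le\sum_{i\ge0}\exp\big(-(4^iM)^{2/5}\big)\le\exp(-M^{1/3}).
$$
The covariance bound follows from Lemma A.5(a).

The intervals $(2N,8N]$ partition the times after $2M$. Fix one with $2N<n$, and condition as in Lemma E.1. Discard its first $\lceil N^{3/5}\rceil$ times. Split the remaining times up to $n$ into at most $7N^{3/5}$ blocks of length at most $m=\lceil N^{2/5}\rceil$.

In each block, use Lemma E.1(a) to reach a first deep time, and apply Lemma E.1(b) from that time. The expected absolute sum of $f(x_j)-\pi(f)$ over the block is at most
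$$
m'+mN^{-1/3}+L^{23}\sqrt m+3m^3/N\le2L^{23}N^{1/5}.
$$
Including the discarded times, the interval contributes at most $15L^{23}N^{4/5}$.

The hypotheses of Lemma E.1 hold on $\mathcal G$. Summing over the epochs gives at most $L_n^{24}n^{4/5}$, and the first $2M$ terms contribute at most $2M$. Dividing by $n$ proves (6). ∎

### E.2 Proof of Theorem 4.5

Choose $N=4^iM$ with $3N<n\le12N$, and put $m=\lceil N^{1/100}\rceil\ge L^{100}$. Step 2 of Algorithm 1 is affine equivariant, so we may use coordinates in which $\pi$ has mean zero and identity covariance. In these coordinates $B(0,1)\subset K\subset B(0,d+1)$ (Kannan et al., 1995). The word "deep" keeps its original meaning.

**Part 1: A good conditioning time.** Let $\tau$ be the first deep time at or after $n-3m$, and put $c=\bar x_\tau$. The right side of (6) is at most $m^{-10}$. Apply (6) to the indicator of $B(0,2m^{-2})$, which has $\pi$-measure at most $4m^{-4}$, and to the rescaled coordinate functions. By Markov's inequality, on $\mathcal G$ and except with probability $11m^{-2}$, this ball contains at most a fraction $m^{-2}/2$ of $x_1,\dots,x_n$, and $\|\bar x_n\|\le m^{-2}/2$. If $\tau\le n$, we also have $\|c-\bar x_n\|\le m^{-2}/2$.

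Combining this with Lemma E.1(a), the following $\mathcal F_\tau$-measurable conditions hold except with probability $\mathbb P(\mathcal G^c)+12m^{-2}$:

- The time $N$ is spread, some core rounds $K$, and $\tau\le n-2m$.
- At most a fraction $m^{-2}$ of the indices $a\le\tau$ satisfy $\|x_a-c\|<m^{-2}$.

We condition on such a history.

**Part 2: A comparison chain.** Draw $j$ uniformly from $(\tau,\tau+m]$, independently of the walk, and put $l=n-j\in[m,3m]$. By Lemma E.1(b), the law of $x_j$ is within $L^{24}/\sqrt m$ of $\pi$ in total variation.

Starting at $z_0=x_j$, run a Markov chain $(z_i)$ with the fixed kernel $P_{\tau,c}$. Its directions are $u_i=x_{a_i}-c$, where the $a_i$ now denote independent uniform indices in $[\tau]$. Call the path $z_0,\dots,z_l$ *good* if

- all its points are at distance at least $m^{-2}$ from $\partial K$;
- $\|u_i\|\ge m^{-2}$ for all $i<l$;
- the matrix $U=(u_0,\dots,u_{l-1})$ satisfies $UU^T\succeq I$.

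At a cost of $L^{24}/\sqrt m$, we can couple $z_0$ to an exact sample from $\pi$. For that start the chain is stationary, so the first condition fails with probability at most $(3m+1)d/m^2$, by Lemma A.1(d). The second fails with probability at most $3/m$. Since $\mathbb E\,u_iu_i^T=\hat\Sigma_\tau\succeq L^{-7}I$, Chebyshev's inequality in Frobenius norm, applied to the first $m$ directions, shows that the third fails with probability at most $L^{18}/m$.

Given $j$, the exact sample has density at most $m$ with respect to $\pi$. The kernel $P_{\tau,c}$ is positive semidefinite and has spectral gap at least $\gamma$. Therefore
$$
\mathbb P(\text{path not good})\le\frac{2L^{24}}{\sqrt m},\qquad\|\mathrm{Law}(z_l)-\pi\|_{TV}\le\frac{L^{24}}{\sqrt m}+\sqrt m\,e^{-\gamma m}\le\frac{2L^{24}}{\sqrt m}. \tag{E.1}
$$

**Part 3: Matching the endpoints.** Except with probability $9m^2/N$, ACHR can be coupled to use the same indices $a_i$ from time $j$ to time $n$. Consider the walk that does so. Condition on $j$, on $\mathcal F_j$, and on indices satisfying the second and third conditions above.

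For step coefficients $t\in Q=[-m^3,m^3]^l$, let $X_i(t)$ and $C_i(t)$ be the position and mean that its recursion produces after $i$ steps. The corresponding positions of the comparison chain are $Z_i(t)=x_j+\sum_{s<i}t_su_s$. Then
$$
X_i(t)-Z_i(t)=\sum_{s<i}t_s\big(c-C_s(t)\big),\qquad C_i(t)=\frac{j\bar x_j+\sum_{s=1}^iX_s(t)}{j+i}.
$$
We have $\|\bar x_j-c\|\le m^2/N$, and induction on $i$ gives, throughout $Q$,
$$
\|X_i\|\le4m^5,\qquad\|C_i-c\|\le\frac{m^7}N,\qquad\|\partial_sX_i\|\le2m,\qquad\|\partial_sC_i\|\le\frac{m^3}N.
$$
So $X_i-Z_i$ and its derivative both have norm at most $\zeta:=m^{12}/N$ on $Q$. Define
$$
\Psi(t)=t+U^T(UU^T)^{-1}\big(X_l(t)-Z_l(t)\big).
$$
Then $Z_l(\Psi(t))=X_l(t)$. Moreover $\|\Psi(t)-t\|\le\zeta$ and $\|D\Psi-I\|\le\zeta$, so $\Psi$ is injective on $Q$.

Let $t'$ be the coefficients of a good path. Then $|t_i'|\le m^3/2$. By the contraction principle, $t'=\Psi(t)$ for some $t\in Q$ with $\|t-t'\|\le\zeta$. It follows that $\|X_i(t)-Z_i(t')\|\le m\zeta$, so every $X_i(t)$ lies in $K$.

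We compare the intervals from which the two walks draw their $i$-th coefficients. Suppose $X_i(t)+s(x_{a_i}-C_i(t))\in K$. Then $|s|\le m^3$, so $Z_i(t')+su_i$ is within $2m\zeta$ of $K$. Since $B(Z_i(t'),m^{-2})\subset K$, convexity gives
$$
Z_i(t')+\frac s{1+2m^3\zeta}\,u_i\in K.
$$
The interval of the adaptive walk is thus at most $1+2m^3\zeta$ times as long as that of the comparison chain.

Push the law of the adaptive coefficients forward by $\Psi$. On good paths, the resulting density is at least
$$
(1+2m^3\zeta)^{-3m}(1+\zeta)^{-3m}\ge1-1/m
$$
times the density of the comparison coefficients. Because $Z_l\circ\Psi=X_l$, averaging over the conditioning gives
$$
\|\mathrm{Law}(x_n)-\mathrm{Law}(z_l)\|_{TV}\le\frac{9m^2}N+\frac1m+\mathbb P(\text{path not good}).
$$
Together with (E.1), Part 1, and $m\ge L^{100}$, this yields unconditionally
$$
\|\mathrm{Law}(x_n)-\pi\|_{TV}\le\mathbb P(\mathcal G^c)+m^{-1/5}\le\exp(-M^{1/3})+n^{-1/600}.\qquad∎
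$$

### E.3 Proof of Corollary 4.6

After scaling, $r=\delta(x_1)=1/\Lambda$. By Proposition 3.3, except with probability $1/M$, Assumption 3.1 holds with $L_M\le15d^2\log(M\Lambda)$. For a sufficiently large absolute constant $C$, the lower bound on $M$ then implies Assumption 3.2.

Apply Theorem 4.5 conditionally on the warm-up. For $n\ge M^2$,
$$
\|\mathrm{Law}(x_n)-\pi\|_{TV}\le M^{-1}+M^{-2c_1}+\exp(-M^{1/3}),
$$
which is at most $\varepsilon$ when $C$ is large enough. ∎
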